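\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Sin{s_{\mathrm{in}}}
\def\dmax{d_{\max}}
\def\qmin{q_{\min}}
\def\cmax{c_{\max}}
\def\psimax{\psi_{\max}}
\def\dsing{d_{\mathrm{sing}}}
\def\dd{\,\mathrm{d}}

\title{\LARGE\bf Optimal growth-production cycles in a continuous bioreactor and the productivity limit of an algal-bacterial consortium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuous bioreactor where one input divides bacterial resources between growth and synthesis of a product, and another sets the dilution rate. This is the vitamin-producing part of an algal-bacterial consortium for which cyclic optimal controls have been observed numerically. For every smooth, increasing and concave growth law, and with no bound on dilution, we solve the long-run optimal control problem globally. No steady state is optimal. The optimum is attained by a cycle of growth, batch production, singular production (possibly absent) and flushing, obtained from a maximization in three variables. All asymptotically optimal controls are, in time average, mixtures of such cycles, and a hysteresis feedback approaches the optimum with bounded dilution. When feed has no cost, the best bound on the ratio of dynamic to static productivity is a constant between $1.164$ and $1.25$ for concave laws, and is $4(\sqrt2-1)$ for arbitrary laws. For the full consortium we obtain an upper bound valid for all algal rates. In the limit of fast algae, long horizons and large maximal dilution, this bound is attained and optimal solutions follow the cycles.
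\end{abstract}

\section{Introduction}

An engineered microorganism pays for the synthesis of a useful molecule with slower growth. Optogenetics makes this tradeoff adjustable online, which raises the question of how to schedule it. In a batch, the advantage of growing first and producing afterwards is classical \cite{cohen}, and it motivates the design of two-stage processes \cite{raj} and the study of dynamic allocation \cite{cinquemani}. Continuous reactors are instead usually optimized at steady state.

Asswad, Djema, Bernard, Gouz\'e and Cinquemani \cite{asswad} studied a continuous culture in which controlled bacteria supply algae with a limiting vitamin. They derived necessary conditions from the maximum principle and solved a 20-day problem numerically. Although the model is autonomous, the computed allocation switches repeatedly between its bounds, the dilution oscillates along a singular arc, and the harvest exceeds that of the best constant control. They left the study of these cycles to later work. The sequel \cite{asswad2} treats steady states, with a net profit criterion. Since a finite horizon also rewards emptying the reactor at the end, the computation does not tell which regime is best in the long run, or by how much.

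The available theory does not identify this regime. Second-order conditions \cite{goh,bittanti} can show that a steady state is improvable, but do not locate the optimum. For planar systems, Artstein and Bright \cite{artstein,bright} proved that stationary or periodic solutions suffice, without determining them. Optimal periodic controls have been characterized for chemostats with a single input and a prescribed period, as in \cite{bayen}, and the periodic turnpike theorems of \cite{tzz} concern periodic data.

Here we find the global long-run optimum for the bacterial part of the model of \cite{asswad}, with both inputs free and no prescribed period. The growth law is smooth, increasing and concave, dilution is unbounded, and feed may have a price. We prove that no control does better than an explicit cycle, and that this cycle strictly beats every steady state (Proposition~\ref{p:cycle}, Theorem~\ref{t:opt}). Conversely, near-optimal controls must follow optimal cycles (Theorem~\ref{t:turn}). For free feed we then obtain sharp bounds on the gain (Theorem~\ref{t:gain}). For the five-dimensional consortium, these results give the least productivity bound that holds for all algal rates, and they prove that optimal operation is cyclic in the limit of fast algae (Theorem~\ref{t:cons}). They do not determine the optimum for slow algae, such as the strain simulated in \cite{asswad}.

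The main step is to bound the profit of an arbitrary switching trajectory by a cyclic sum of supermodular terms, and to split this sum into single cycles. The splitting is in the spirit of Lorentz's rearrangement inequality \cite{lorentz} and of Aubry's crossing argument \cite{aubry}. Our turnpike proof perturbs the cost, as in Ma\~n\'e's work on minimizing measures \cite{mane}.

Sections \ref{s:model} and \ref{s:pb} give the model and the control problems. Section \ref{s:cycles} constructs the cycles and Section \ref{s:docp} proves their optimality. Section \ref{s:gain} compares them with steady states, Section \ref{s:cons} returns to the consortium, and Section \ref{s:end} concludes.

\section{Consortium model and planar reduction}\label{s:model}

Let $S,E,v,c$ be the concentrations of glucose, bacteria, free vitamin and algae, and let $q\ge\qmin$ be the algal vitamin quota. The model of \cite{asswad} is
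\begin{equation}\label{e:full}
\begin{aligned}
\dot S&=-\varphi(S)E/\gamma+d(\Sin-S),\\
\dot E&=(1-\alpha)\varphi(S)E-dE,\\
\dot v&=\alpha\beta\varphi(S)E-\rho(v)c-dv,\\
\dot q&=\rho(v)-\mu(q)q,\\
\dot c&=\mu(q)c-dc,
\end{aligned}
\end{equation}
with $\rho(v)=\rho_{\max}v/(k_v+v)$, $\mu(q)=\mu_{\max}(1-\qmin/q)$ and positive parameters. The inputs are the allocation $\alpha(t)\in[0,1]$ and the dilution rate $d(t)\ge0$. Unless stated otherwise, we assume
\begin{equation}\tag{H}
\varphi\in C^2([0,\Sin]),\quad\varphi(0)=0,\quad\varphi'>0,\quad\varphi''\le0 .
\end{equation}
This covers the Monod law $\varphi_{\max}S/(k_s+S)$ used in \cite{asswad}.

Define the scaled variables and the time scale
\[
e=\frac{E}{\gamma\Sin},\quad n=1-\frac S{\Sin},\quad x=n-e,\quad\tau(n)=\frac1{\varphi(S)} .
\]
The first two equations of \eqref{e:full} are equivalent to
\begin{equation}\label{e:plan}
\dot e=\frac{(1-\alpha)e}{\tau(n)}-de,\qquad
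\dot x=\frac{\alpha e}{\tau(n)}-dx .
\end{equation}
The triangle $\Delta=\{e>0,\ x>0,\ e+x<1\}$ is invariant, and the initial state is a fixed point of $\Delta$ throughout. The variable $x$ measures the product. Indeed, by \eqref{e:full},
\begin{equation}\label{e:vit}
v+qc=\beta\gamma\Sin(x+\delta),\qquad\dot\delta=-d\delta .
\end{equation}
The ratio $y=x/e$ is not directly affected by dilution:
\begin{equation}\label{e:y}
\dot y=\big(\alpha-(1-\alpha)y\big)/\tau(n).
\end{equation}
By (H), the functions $\tau,\tau',\tau''$ have positive lower bounds on $[0,1)$, and so has $(1-n)\tau(n)$.

\section{Optimal control problems}\label{s:pb}

Let $p\in[0,1)$ be the scaled price of the feed. As in the net profit criterion of \cite{asswad2}, the running profit is $d(x-p)$. The case $p=0$ is productivity.

\subsection{Static problem (SOCP)}

Every point of $\Delta$ is an equilibrium, for $\alpha=x/n$ and $d=e/(n\tau)$. The best static profit is
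\begin{equation}\tag{SOCP}
J_s=\max_{\Delta}\frac{(x-p)e}{n\tau(n)}>0 .
\end{equation}
The maximum exists because the positive part of this function vanishes at the boundary. Equivalently,
\begin{equation}\label{e:static}
x-p\le J_s(1+y)\tau(n)\quad\text{on }\Delta,
\end{equation}
with equality at a static optimum. For $p=0$ we have $4J_s=\max_n n/\tau(n)$.

\subsection{Dynamic problem (DOCP)}

Controls are measurable, and $d$ is bounded on bounded intervals. We seek the largest growth rate, as $t_f\to\infty$, of
\begin{equation}\tag{DOCP}
\Pi(t_f)=\int_0^{t_f}d(t)\,(x(t)-p)\dd t .
\end{equation}
When no bound $\dmax$ is imposed on $d$, we also allow finitely many \emph{flushes} in bounded time. A flush is the limit of a short and strong dilution. It maps $(e,x)$ to $(re,rx)$, with $0<r<1$, in zero time, and earns $(1-r)x+p\ln r$. By \eqref{e:plan},
\begin{equation}\label{e:I}
\Pi=I+\big[p\ln e-x\big]_0^{t_f},\quad
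I=\int_0^{t_f}\frac{\alpha e-p(1-\alpha)}{\tau}\dd t .
\end{equation}
Hence $\Pi=I$ on closed paths, and $\Pi\le I+C$ in general. Here and below, $C$ denotes constants that do not depend on the control, on $t_f$ or on $\dmax$.

\section{Construction of the optimal cycles}\label{s:cycles}

\subsection{A problem in three variables}

Fix a trial profit rate $J\ge J_s$. For $y>0$, the strictly concave function $e\mapsto e-J\tau(e(1+y))$ has a unique maximizer $\bar e(y)$ on $[0,1/(1+y))$. Where it is positive, it solves
\begin{equation}\label{e:sing}
J(1+y)\,\tau'\big((1+y)\bar e(y)\big)=1,
\end{equation}
so it is $C^1$ and strictly decreasing there. Put $m(a,y)=\min\{a,\bar e(y)\}$ and
\begin{align*}
h(a,y)&=m(a,y)-J\tau\big((1+y)\,m(a,y)\big),\\
g(b,y)&=\big(J\tau(b+b/y)+p\big)/y .
\end{align*}
Thus $h$ is the maximum of $e-J\tau(e(1+y))$ over $0\le e\le a$. It is $C^1$ by the envelope theorem, with $h_a>0$ if $a<\bar e(y)$ and $h_a=0$ otherwise.

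Let $\Theta$ be the set of triples $\theta=(a,b,Y)$ with $(a,b)\in\Delta$ and $Y\ge y_0:=b/a$. Let $\Theta^\circ$ be the subset where $Y>y_0$. Define
\begin{gather*}
\Phi_J(\theta)=\int_{y_0}^{Y}\big(h(a,y)-g(b,y)\big)\dd y,\\
J^*=\min\{J\ge J_s:\ \Phi_J\le0\text{ on }\Theta\}.
\end{gather*}
The minimum exists because $\Phi_J$ is continuous and nonincreasing in $J$, and $h\le0$ for $J\ge1/\tau(0)$. The \emph{optimal triples} are the elements of
\[
\Theta^*=\{\theta\in\Theta^\circ:\ \Phi_{J^*}(\theta)=0\}.
\]

\begin{lemma}\label{l:gap}
If $J>J_s$ and $h(a,y)\ge g(b,y)$, then $y\,m(a,y)>b$.
\end{lemma}
\begin{proof}
Otherwise $\tau((1+y)m)\le\tau(b+b/y)$, and $h\ge g$ gives $ym-p\ge J(1+y)\tau((1+y)m)$. Then $m>0$, and the point $(m,ym)\in\Delta$ violates \eqref{e:static}.
\end{proof}

\begin{lemma}\label{l:comp}
If $J>J_s$, the set $\{\theta\in\Theta^\circ:\Phi_J(\theta)\ge0\}$ is compact.
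\end{lemma}
\begin{proof}
Let $j=J\tau(0)$. Since $h\le1/(1+y)-j$ and $g\ge j/y$, a triple in this set satisfies
\[
\ln\frac{1+Y}{1+y_0}\ge j(Y-y_0)+j\ln\frac Y{y_0}.
\]
It follows that $y_0\le1/j$ and that $Y$ is bounded. Also $h\ge g$ at some $y\in[y_0,Y]$, whence $a\ge j$ and $Y\ge j$. The displayed inequality then bounds $y_0$ from below. So every sequence in the set has a subsequence converging to some $(a,b,Y)$ with positive entries. We must show that this limit is in $\Theta^\circ$.

Suppose $Y>y_0$. Along the sequence $\int g\le\int h$ is bounded, so by Fatou's lemma $\tau(b+b/y)$ is integrable on $(y_0,Y)$. As $\tau(n)\ge\mathrm{const}/(1-n)$, this forces $a+b<1$.

Suppose $Y=y_0$. The points where $h\ge g$ converge to $y_0$, and $g\le1$ at these points. Hence $a+b<1$ and $h(a,y_0)\ge g(b,y_0)$. Lemma~\ref{l:gap} gives $b<y_0a=b$, a contradiction.
\end{proof}

\begin{proposition}\label{p:cycle}
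We have $J^*>J_s$, and $\Theta^*$ is nonempty and compact. For $J=J^*$, every optimal triple satisfies
\begin{equation}\label{e:shape}
a<\bar e(y_0),\qquad y\,m(a,y)>b\quad\text{for }y_0<y\le Y.
\end{equation}
\end{proposition}
\begin{proof}
Take $J=J_s$ and let $(a,b)$ be a static optimum. Near $y_0$, the function $y(h-g)$ is at least
\[
f(y)=ya-Jy\,\tau(a(1+y))-J\tau(b+b/y)-p .
\]
Equality in \eqref{e:static} gives $f(y_0)=0$. Stationarity of \eqref{e:static} in $x$ gives $a=J(\tau+n\tau')$ at $n=a+b$. Therefore
\[
f'(y_0)=Ja\,\tau'(a+b)\,(1+1/y_0)>0 .
\]
So $\Phi_{J_s}(a,b,Y)>0$ for $Y$ slightly above $y_0$, and $J^*>J_s$.

Take $J_k\uparrow J^*$ and $\theta_k$ with $\Phi_{J_k}(\theta_k)>0$. By Lemma~\ref{l:comp}, a subsequence converges to an optimal triple. The same lemma shows that $\Theta^*$ is compact.

An optimal triple is an interior maximum of $\Phi=\Phi_{J^*}$. The conditions $\partial_Y\Phi=\partial_a\Phi=0$ read
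\[
h(a,Y)=g(b,Y),\quad
\int_{y_0}^Yh_a\dd y=\frac{b}{a^2}\,(g-h)\big|_{y=y_0}.
\]
By Lemma~\ref{l:gap}, the first gives $Ym(a,Y)>b$, and the right side of the second is positive. Hence $a<\bar e(y)\le\bar e(y_0)$ for some $y>y_0$.

Finally, suppose that $y'm(a,y')=b$ for some $y'\in(y_0,Y)$. Then $a':=b/y'<a$, so $a'=\bar e(y')$ and $m(a',y)=m(a,y)$ for $y\ge y'$. Thus
\[
\Phi(a',b,Y)=\Phi(a,b,Y)-\Phi(a,b,y')\ge0 .
\]
This makes $(a',b,Y)$ optimal with $a'=\bar e(b/a')$, which we have just excluded. Continuity completes the proof of \eqref{e:shape}.
\end{proof}

\subsection{The four phases}

From now on $\bar e$ and $m$ refer to $J=J^*$. Each optimal triple defines an \emph{optimal cycle}:
\begin{enumerate}
\item \emph{Growth.} Apply $\alpha=0$, $d=0$, from $(b/Y,b)$ to $(a,b)$.
\item \emph{Batch production.} Apply $\alpha=1$, $d=0$, until $e=\bar e(y)$ or $y=Y$.
\item \emph{Singular production}, if still $y<Y$. Apply $\alpha=1$ and keep $e=\bar e(y)$ until $y=Y$. By \eqref{e:y} and \eqref{e:sing}, this requires
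\[
d=\dsing=\frac{e}{n\tau}\Big(1+\frac{\tau'}{n\tau''}\Big)>0 .
\]
\item \emph{Flush} back to $(b/Y,b)$, which is possible by \eqref{e:shape}.
\end{enumerate}
For the Monod law, phase 3 takes place on the curve $S^2=J^*k_s\Sin(1+y)/\varphi_{\max}$, with $\dsing=\varphi(S)e(1+n)/(2n^2)$.

By \eqref{e:y}, $\mathrm dt=\tau\,|\mathrm dy|/y$ in phase 1 and $\mathrm dt=\tau\dd y$ in phases 2 and 3. If $T$ is the period, \eqref{e:I} therefore gives $\Pi(T)-J^*T=\Phi_{J^*}(\theta)=0$. Every optimal cycle has mean profit exactly $J^*$.

\section{DOCP analysis: global optimality}\label{s:docp}

\subsection{Splitting a trajectory into cycles}

The turnpike theorem will require slightly perturbed costs, so we include them from the start. Call $w=(w_0,w_1)$ a \emph{weight} if
\[
w_i(e,x)=J\tau(e+x)+r_i(e,x),\qquad J\ge J_s,
\]
where $r_i\in C_c^2(\Delta)$ and its derivatives of order at most two are bounded by $\eta_0$. We fix $\eta_0<J_s\tau(0)/3$ so small that each $w_i$ is increasing and strictly convex along rays from the origin. Note that $w_i\ge\varepsilon_0:=J_s\tau(0)/2$. Define $\Phi^w$ as before, using
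\[
h=\max_{0\le e\le a}\big(e-w_1(e,ey)\big),\qquad g=\frac{w_0(b/y,b)+p}{y},
\]
and set
\[
I^w=\int_0^{t_f}\frac{\alpha(e-w_1)-(1-\alpha)(w_0+p)}{\tau}\dd t .
\]
If $r_0=r_1=0$, then $\Phi^w=\Phi_J$ and $I^w=I-Jt_f$.

Let $H(a,\cdot)$ and $G(b,\cdot)$ be primitives of $h(a,\cdot)$ and $g(b,\cdot)$, and put $K(a,b)=G(b,b/a)-H(a,b/a)$. Then
\begin{equation}\label{e:links}
\Phi^w(a,b,Y)=K(a,b)+H(a,Y)-G(b,Y).
\end{equation}
Recall that $L$ is \emph{supermodular} if, on rectangles of its domain,
\[
L(u',z')+L(u,z)\ge L(u',z)+L(u,z')
\]
whenever $u<u'$ and $z<z'$. This property is unaffected by the choice of primitives.

\begin{lemma}\label{l:twist}
The function $H$ is supermodular in $(a,Y)$, the function $-G$ is supermodular in $(Y,1/b)$, and $K$ is strictly supermodular in $(1/b,a)$.
\end{lemma}
\begin{proof}
The first two claims hold because $h$ is nondecreasing in $a$ and $g$ is increasing in $b$. For the third, put $y=b/a$. We have
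\[
\partial_a\big[G(b,b/a)\big]=-\frac{w_0(a,b)+p}{a},\quad
\partial_b\big[H(a,b/a)\big]=\frac ha .
\]
So the mixed differences of $K$ are integrals of
\[
a^{-2}\big(h-ah_a+yh_y-a\,\partial_xw_0(a,b)\big).
\]
Let $\hat e\le a$ be the maximizer defining $h$, and evaluate $w_1$ at $(\hat e,\hat ey)$. Whether $\hat e$ equals $0$, equals $a$ or lies in between,
\[
h_y=-\hat e\,\partial_xw_1,\qquad ah_a=\hat e\,(1-\partial_ew_1-y\,\partial_xw_1).
\]
The expression in parentheses thus equals
\[
-w_1+\hat e\,\partial_ew_1-a\,\partial_xw_0(a,b).
\]
Since $\hat e\,\tau'(\hat e(1+y))\le a\tau'(a+b)$, it is at most $-J\tau(0)+3\eta_0<0$.
\end{proof}

Consider a cyclic sequence of $3k$ positive numbers
\[
u=(1/b_1,a_1,Y_1,\dots,1/b_k,a_k,Y_k).
\]
Call it \emph{admissible} if $a_i+b_i<1$ for all $i$ and every product of three consecutive terms is at least $1$. Its value is a sum over pairs of neighbours,
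\[
\Sigma(u)=\sum_{i=1}^k\big[K(a_i,b_i)+H(a_i,Y_i)-G(b_{i+1},Y_i)\big].
\]
This is well defined, since $b_{i+1}/Y_i\le a_{i+1}$.

\begin{lemma}\label{l:split}
If $\Phi^w\le0$ on $\Theta$, then $\Sigma(u)\le0$ for every admissible $u$.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=1$ is \eqref{e:links}. For $k\ge2$, choose $j$ that minimizes $u_ju_{j+1}u_{j+2}$. Comparison with the two adjacent products gives
\begin{equation}\label{e:order}
u_{j-1}\ge u_{j+2},\qquad u_{j+3}\ge u_j .
\end{equation}
Let $u'$ be the cyclic sequence $(u_j,u_{j+1},u_{j+2})$, and let $u''$ be what remains of $u$. The only new products in $u''$ satisfy
\begin{align*}
u_{j-2}u_{j-1}u_{j+3}&\ge u_{j-2}u_{j-1}u_j\ge1,\\
u_{j-1}u_{j+3}u_{j+4}&\ge u_{j+2}u_{j+3}u_{j+4}\ge1 .
\end{align*}
The two cut pairs $(u_{j-1},u_j)$ and $(u_{j+2},u_{j+3})$ have the same type. If they are $(1/b,a)$ and $(1/b',a')$, then $b\le b'$ and $a\le a'$, so both new sums are at most $a'+b'<1$. Hence $u'$ and $u''$ are admissible.

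Let $L$ be the term of $\Sigma$ attached to this type of pair. The rectangle spanned by the cut pairs lies in the domain of $L$, because its four vertices do. Then $\Sigma(u')+\Sigma(u'')-\Sigma(u)$ equals
\begin{multline*}
L(u_{j-1},u_{j+3})+L(u_{j+2},u_j)\\
-L(u_{j-1},u_j)-L(u_{j+2},u_{j+3}).
\end{multline*}
This is nonnegative by \eqref{e:order} and Lemma~\ref{l:twist}. So $\Sigma(u)\le\Sigma(u')+\Sigma(u'')\le0$.
\end{proof}

\begin{proposition}\label{p:upper}
If $\Phi^w\le0$ on $\Theta$, then $I^w\le C$ for all controls and all $t_f$.
\end{proposition}
\begin{proof}
\emph{Closed switching paths.} Consider a closed path on which $\alpha\in\{0,1\}$ has finitely many switches and $d$ is arbitrary. By \eqref{e:y}, it consists of alternating phases. In the $i$th phase with $\alpha=0$, the ratio $y$ decreases from $Y_{i-1}$ to $b_i/a_i$, where $(a_i,b_i)$ is the final state of the phase. In the next phase $\alpha=1$, and $y$ increases to $Y_i$.

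In the first of these phases $x$ is nonincreasing, so $x\ge b_i$. In the second $e$ is nonincreasing, so $e\le a_i$. Taking $y$ as the variable of integration, their contributions to $I^w$ are at most
\[
-\int_{b_i/a_i}^{Y_{i-1}}g(b_i,y)\dd y\quad\text{and}\quad\int_{b_i/a_i}^{Y_i}h(a_i,y)\dd y .
\]
Summation gives $I^w\le\Sigma(u)$. We have $b_i\le a_iY_{i-1}$ and $b_i\le a_iY_i$. Also $b_{i+1}\le a_iY_i$, because $x\le a_iY_i$ at the end of the $i$th production phase. So $u$ is admissible, and $I^w\le0$ by Lemma~\ref{l:split}.

\emph{Open switching paths.} The integrand of $I^w$ is nonpositive when $e<\varepsilon_0$. We may therefore discard a final part of the path and assume that it ends with $e\ge\varepsilon_0$; if nothing remains, $I^w\le0$. Flush by the factor $r=\min\{e(0),x(0)\}$. Then, with $d=0$, grow until $e=e(0)$ and produce until $x=x(0)$. This closes the path. On the added part $r\varepsilon_0\le e$ and $n\le n(0)$, so its duration and its contribution to $I^w$ are bounded. Hence $I^w\le C$.

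\emph{General controls.} Any $\alpha$ is a weak-$*$ limit of controls with values in $\{0,1\}$ and finitely many switches. For fixed $d$ the trajectories converge uniformly, and $I^w$ converges because its integrand is affine in $\alpha$.
\end{proof}

\subsection{Optimal value and feedback}

Fix an optimal triple and a bound $\dmax$. Consider the hysteresis feedback that starts in mode F and runs cyclically through three modes:
\begin{itemize}
\item[F:] $\alpha=0$ and $d=\dmax$, until $x\le b$ and $e\le a$;
\item[G:] $\alpha=0$ and $d=0$, until $e=a$;
\item[P:] $\alpha=1$, with $d=0$ while $e<\bar e(y)$ and $d=\dsing$ afterwards, until $y=Y$.
\end{itemize}

\begin{theorem}\label{t:opt}
Assume \textup{(H)} and $p\in[0,1)$.
\begin{enumerate}
\item[(i)] Every control satisfies $\Pi(t_f)\le J^*t_f+C$ for all $t_f$. Thus the optimal cycles are globally optimal in the long run, and no steady state is.
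\item[(ii)] There is $d_0$ such that, for $\dmax\ge d_0$, the feedback satisfies $d\le\dmax$, reaches a periodic orbit in finite time, and yields
\[
\Pi(t_f)\ge\big(J^*-C/\dmax\big)t_f-C .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{p:upper} with $w_0=w_1=J^*\tau$, together with \eqref{e:I} and Proposition~\ref{p:cycle}.

For (ii), take $d_0$ larger than $2/\tau(0)$ and than the maximum of $\dsing$ on the cycle. In mode F, both $e$ and $x$ decay at rates between $\dmax/2$ and $\dmax$. The first F mode therefore lasts $O(1/\dmax)$ and ends in a compact subset of $\Delta$ that is independent of $\dmax$. Mode G then reaches $e=a$ with $x\le b$. Since $a<\bar e(y_0)$, mode P passes through $(a,b)$ and follows phases 2 and 3 of the cycle. The duration and the profit of this transient are bounded uniformly in $\dmax$.

The next F mode brings $x$ to $b$ in time $\ln(Ym(a,Y)/b)/\dmax$. At that moment $e=b/Y+O(1/\dmax)$, which is below $a$ if $d_0$ is large. Mode G then returns exactly to $(a,b)$, so the motion is periodic. Its period and its value of $I$ differ from those of the optimal cycle by $O(1/\dmax)$. Now apply \eqref{e:I}.
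\end{proof}

\subsection{Turnpike property}

The \emph{occupation measure} of a trajectory is the law of $(e(t),x(t),\alpha(t))$ for $t$ uniform on $[0,t_f]$. Let $\nu_\theta$ be the occupation measure of one period of the optimal cycle $\theta$. It depends continuously on $\theta\in\Theta^*$.

\begin{theorem}\label{t:turn}
Assume \textup{(H)} and $p\in[0,1)$. Consider any sequence of controls with $t_f\to\infty$ and $\Pi(t_f)/t_f\to J^*$. Their occupation measures are tight in $\Delta\times[0,1]$, and every weak limit has the form $\int_{\Theta^*}\nu_\theta\,\lambda(\mathrm d\theta)$ for a probability measure $\lambda$.
\end{theorem}

In particular, near-optimal allocation is asymptotically bang-bang, and the state spends all but a vanishing fraction of the time near the optimal cycles.

\begin{proof}
\emph{Step 1: perturbing the cost.} Let $\xi_0,\xi_1\in C_c^2(\Delta)$ and $\Xi=(1-\alpha)\xi_0+\alpha\xi_1$. Choose $M>\max_{\Theta^*}\int\Xi\dd\nu_\theta$. For small $\eta>0$, the functions
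\[
w_i=\tau\,\big(J^*-\eta(\xi_i-M)\big)
\]
form a weight, because $J^*>J_s$. We claim that $\Phi^w\le0$ on $\Theta$ when $\eta$ is small enough.

If not, there are $\eta_k\to0$ and $\theta_k$ with $\Phi^{w_k}(\theta_k)>0$. For large $k$ these weights exceed $J_1\tau$, with a fixed $J_1\in(J_s,J^*)$. By Lemma~\ref{l:comp} we may assume $\theta_k\to\theta\in\Theta^\circ$, and then $\theta\in\Theta^*$. Let $\hat e_k(y)$ be the maximizer in the perturbed $h$. Using it as a competitor in the unperturbed $h$, we find
\[
0<\Phi^{w_k}(\theta_k)\le\Phi_{J^*}(\theta_k)+\eta_kQ_k\le\eta_kQ_k,
\]
where $Q_k$ is the integral over $[b_k/a_k,Y_k]$ of
\[
\big(\tau(\xi_1-M)\big)(\hat e_k,y\hat e_k)+\frac1y\big(\tau(\xi_0-M)\big)(b_k/y,b_k).
\]
By strict concavity $\hat e_k\to m(a,\cdot)$. Hence $Q_k\to T(\int\Xi\dd\nu_\theta-M)<0$, where $T$ is the period of $\theta$. This contradiction proves the claim.

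Proposition~\ref{p:upper} and \eqref{e:I} now give, for every control,
\begin{equation}\label{e:diss}
\eta\int_0^{t_f}(\Xi-M)\dd t\le J^*t_f-\Pi(t_f)+C .
\end{equation}

\emph{Step 2: identifying the limits.} Take $-\xi_0=-\xi_1$ to be a cutoff function equal to $1$ on all optimal cycles. Then \eqref{e:diss} gives tightness. Let $\nu$ be a limit, and let $\nu^0,\nu^1$ be the projections of $(1-\alpha)\nu$ and $\alpha\nu$ on $\Delta$. By \eqref{e:diss},
\[
\int\xi_0\dd\nu^0+\int\xi_1\dd\nu^1\le\max_{\theta\in\Theta^*}\int\Xi\dd\nu_\theta
\]
for all $\xi_0,\xi_1$. The mixtures of the pairs $(\nu^0_\theta,\nu^1_\theta)$ form a convex weak-$*$ compact set. By the separation theorem, $(\nu^0,\nu^1)$ belongs to it.

\emph{Step 3: excluding intermediate allocations.} Let $\mathcal A_0$ be the union of the growth arcs of all optimal cycles, without their endpoints. Let $\mathcal A_1$ be the union of their production arcs, without the points $(a,b)$ where they start. The measure $\nu^i$ is carried by $\mathcal A_i$. If these sets are disjoint, then $\alpha=i$ holds $\nu$-almost everywhere over $\mathcal A_i$, and $\nu$ is the stated mixture.

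Suppose that $(e,x)$, with $y=x/e$, lies on such a production arc of $\theta_1$ and on such a growth arc of $\theta_2$. By \eqref{e:shape}, $b_1<x=b_2$. Moreover $e=m(a_1,y)$, $e<a_2$, $y\le Y_1$ and $y<Y_2$.

If $a_1<a_2$, the triples $(a_2,b_1,\max_iY_i)$ and $(a_1,b_2,\min_iY_i)$ belong to $\Theta$. By \eqref{e:links} and Lemma~\ref{l:twist}, their values of $\Phi_{J^*}$ have a positive sum, which is impossible. So $a_1\ge a_2>e$, and therefore $e=\bar e(y)=m(a_2,y)$. Then $y\,m(a_2,y)=b_2$, contrary to \eqref{e:shape}.
\end{proof}

\section{Comparison of DOCP and SOCP}\label{s:gain}

In this section $p=0$. Let $J^*_{\mathrm{lin}}$ be the value of $J^*$ for the linear law $\tau=1/(1-n)$, for which $J_s=1/16$. Set $\Gamma=16J^*_{\mathrm{lin}}$.

\begin{theorem}\label{t:gain}
Let $p=0$.
\begin{enumerate}
\item[(i)] Under \textup{(H)}, $1<J^*/J_s\le\Gamma$. The constant $\Gamma$ is the best possible, even among Monod laws, and $1.164<\Gamma\le5/4$.
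\item[(ii)] Let $\varphi$ be any Lipschitz law with $\varphi(0)=0$ and $\varphi>0$ on $(0,\Sin]$. Every control satisfies
\[
\Pi(t_f)\le4(\sqrt2-1)J_st_f+C .
\]
The factor $4(\sqrt2-1)$ is the best possible, even among smooth increasing laws.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Reduction to the linear law.} Let $n_*$ maximize $n/\tau(n)$. The concave function $1/\tau$ lies below its tangent at $n_*$, that is,
\[
\frac1{\tau(n)}\le\frac{8J_s}{n_*}\Big(1-\frac{n}{2n_*}\Big).
\]
Take an optimal cycle, with output $R$ and period $T$. Divide its state by $2n_*$ and change time by $\mathrm d\tilde t=\mathrm dt/[\tau(n)(1-n/(2n_*))]$. The result is a closed path for the linear law, with output $R/(2n_*)$ and duration at most $8J_sT/n_*$. Theorem~\ref{t:opt}(i) gives $J^*=R/T\le16J^*_{\mathrm{lin}}J_s$.

For a Monod law, $\tau$ is proportional to $1/(1-n)+\Sin/k_s$. The ratio of this function to $1/(1-n)$ tends uniformly to $1$ as $k_s/\Sin\to\infty$. Both $J^*$ and $J_s$ are nonincreasing and homogeneous of degree $-1$ in $\tau$. Hence $J^*/J_s\to\Gamma$.

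\emph{Lower bound on $\Gamma$.} For the linear law, run the four phases with $(a,b,Y)=(0.36,0.1,1.56)$, using the curve $1-n=0.27\sqrt{1+y}$ in phase 3. Integration gives
\begin{align*}
R&=0.036+\ln1.44>0.4006,\\
T&=\frac1{0.9}\ln\frac{1.304}{0.15}+\frac{\ln1.5}{0.36}+\frac{160}{81}<5.5045 .
\end{align*}
Thus $\Gamma\ge16R/T>1.164$.

\emph{A storage function.} For $\ell,\kappa>0$, let $W=\ell\,(\kappa e-x)_+^2/e$. This function is $C^1$, nonnegative and homogeneous of degree one, so dilution does not increase it. Therefore
\begin{equation}\label{e:W}
\frac{\alpha e}\tau+\dot W\le\frac n\tau\big((1-\alpha)A_0(y)+\alpha A_1(y)\big),
\end{equation}
where
\[
A_0=\frac{\ell(\kappa^2-y^2)_+}{1+y},\qquad
A_1=\frac{1-2\ell(\kappa-y)_+}{1+y}.
\]

\emph{Proof of (ii).} For $\kappa=\sqrt2$ and $2\ell=\sqrt2-1$, both $A_0$ and $A_1$ are at most $\sqrt2-1$. Since $n/\tau\le4J_s$, integration of \eqref{e:W} gives the bound.

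For sharpness take $1/\tau=(1-n^k)/(n+1/k)$, so that $J_s\le1/4$. Run phases 1, 2 and 4 with $a=0.4$, $Y=\sqrt2$ and $b$ small. As $k\to\infty$ we have $\tau\to n$ on this cycle, and $R/T$ tends to
\[
(aY-b)\Big/\Big(\int_{b/Y}^a\frac{e+b}{e}\dd e+\int_b^{aY}\frac{a+x}{a}\dd x\Big).
\]
As $b\to0$, this tends to $Y/(1+Y+Y^2/2)=\sqrt2-1$.

\emph{Upper bound on $\Gamma$.} Take the linear law, $\kappa=3/2$, $\ell=1/8$ and $J=5/64$. Put
\[
\chi(A)=\max_{0\le n<1}\Big(An-\frac J{1-n}\Big)=\big(\sqrt A-\sqrt J\big)_+^2-J .
\]
Integrating \eqref{e:W} over an optimal cycle gives
\[
R-JT\le\int_{y_0}^Y\big(y\chi(A_1)+\chi(A_0)\big)\frac{\mathrm dy}y .
\]
It suffices to show that $y\chi(A_1)+\chi(A_0)\le0$. For $y\ge11/5$ both terms are nonpositive. At five nodes we have the upper bounds
\[
\begin{array}{c|cc}
y&\chi(A_1)&\chi(A_0)\\\hline
0&0.184&-0.015\\
1/2&0.105&-0.061\\
1&0.068&-0.078\\
3/2&0.047&-0.078\\
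11/5&0&-0.078
\end{array}
\]
The function $\chi$ is convex and nondecreasing, and $A_0,A_1$ are convex between consecutive nodes. Linear interpolation therefore bounds $y\chi(A_1)+\chi(A_0)$ on the four intervals by
\begin{gather*}
-0.158y^2+0.092y-0.015,\\
-0.074y^2+0.108y-0.044,\\
-0.042y^2+0.110y-0.078,\\
0.047\,y(2.2-y)/0.7-0.078 .
\end{gather*}
The first three have negative discriminants. The last is decreasing on its interval and negative at $y=3/2$. Hence $J^*_{\mathrm{lin}}\le5/64$.
\end{proof}

For the linear law, all integrals in $\Phi_J$ are elementary. A local numerical maximization suggests $\Gamma\approx1.165$, but only the enclosure in Theorem~\ref{t:gain} is proved.

As an illustration, take the bacterial parameters of \cite{asswad}: $\varphi_{\max}=6.48$ per day and $k_s/\Sin=0.18$. Then $J_s\approx0.710$ per day. The cycle with $b=0.2$ that follows the curve $1-n=0.146\sqrt{1+y}$ from $y=0.69$ to $Y=1.4025$ has $R\approx0.410$ and $T\approx0.532$ day. It delivers about $8.5\%$ more vitamin than any steady state.

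\section{Application to the consortium}\label{s:cons}

We return to \eqref{e:full}. Set
\[
\cmax=\frac{\beta\gamma\Sin}{\qmin},\qquad
\frac1\psimax=\frac1{\mu_{\max}}+\frac{\qmin}{\rho_{\max}} .
\]
The rate $\psimax$ is the supremum of the steady algal growth rates \cite{asswad}. We maximize
\[
B(t_f)=\int_0^{t_f}d\,(c-p\,\cmax)\dd t\quad\text{subject to }d\le\dmax .
\]
For $p=0$ this is the DOCP of \cite{asswad}. We fix an initial state with $(e,x)\in\Delta$ and $c>0$, and all parameters except $\mu_{\max}$, $\rho_{\max}$ and $\dmax$. Constants are independent of these three.

\begin{theorem}\label{t:cons}
Assume \textup{(H)} and $p\in[0,1)$.
\begin{enumerate}
\item[(i)] For all algal rates and all controls, $B(t_f)\le\cmax(J^*t_f+C)$.
\item[(ii)] If $\bar d=\min\{\dmax,\sqrt{\psimax}\}\ge d_0$, the feedback of Theorem~\ref{t:opt}, with $\bar d$ in place of $\dmax$, yields
\[
B(t_f)\ge\cmax\big((J^*-C/\bar d)\,t_f-C\big).
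\]
\item[(iii)] Let $t_f$, $\dmax$ and $\psimax$ tend to infinity, at any relative speeds. The optimal value of $B/t_f$ tends to $\cmax J^*$, whereas the best steady profit tends to $\cmax J_s<\cmax J^*$. The conclusion of Theorem~\ref{t:turn} holds for the optimal solutions, and for all controls within $o(t_f)$ of the optimal value.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $U=v+(q-\qmin)c\ge0$ be the vitamin that has not yet been turned into algal biomass. By \eqref{e:vit},
\begin{equation}\label{e:B}
B=\cmax\big(\Pi+\delta(0)-\delta(t_f)\big)-\frac1\qmin\int_0^{t_f}d\,U\dd t .
\end{equation}
Since $|\delta(t_f)|\le|\delta(0)|$, part (i) follows from Theorem~\ref{t:opt}(i).

For (ii), note that $v+qc\le V:=\beta\gamma\Sin(1+|\delta(0)|)$. The logarithmic derivatives of $c$ and $qc$ are $\mu-d$ and $\rho/q-d$. Hence both $\int\mu\dd t$ and $\int\rho/q\dd t$ are at most $\int d\dd t+C$. Under the feedback $e$ has a uniform positive lower bound, so \eqref{e:plan} gives $\int d\dd t\le t_f/\tau(0)+C$.

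Put $\omega=\mu/\mu_{\max}=1-\qmin/q$. Then
\[
\frac v{k_v+v}=\frac{\rho}{\rho_{\max}}\Big(\frac\qmin q+\omega\Big)\le\frac{\qmin}{\rho_{\max}}\,\frac\rho q+\omega .
\]
So the integrals of $\omega$ and of $v/(k_v+v)$ are at most $C(t_f+1)/\psimax$. Since
\[
U=v+\omega qc\le(k_v+V)\frac v{k_v+v}+V\omega,
\]
we obtain
\[
\int_0^{t_f}d\,U\dd t\le\frac{C\bar d\,(t_f+1)}{\psimax}\le\frac{C(t_f+1)}{\bar d}.
\]
Now (ii) follows from \eqref{e:B} and Theorem~\ref{t:opt}(ii).

Parts (i) and (ii) give the limit of the optimal value. For controls within $o(t_f)$ of that value, \eqref{e:B} and Theorem~\ref{t:opt}(i) force $\Pi/t_f\to J^*$, so Theorem~\ref{t:turn} applies.

At an equilibrium with $d>0$ we have $\delta=0$ and $c\le\cmax x$, so the profit is at most $\cmax J_s$. Conversely, apply the controls of a solution of (SOCP). For large $\psimax$ there is an equilibrium with $q=\mu^{-1}(d)$, $v=\rho^{-1}(dq)$ and $c=(\beta\gamma\Sin x-v)/q$. As $\psimax\to\infty$, we have $q\to\qmin$, $v\to0$ and $c\to\cmax x$.
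\end{proof}

The algae simulated in \cite{asswad} have $\psimax\approx0.93$ per day. The cycle at the end of Section~\ref{s:gain} has mean dilution about $2.3$ per day and would wash them out. For that strain, Theorem~\ref{t:cons} provides only the upper bound (i).

\section{Conclusions}\label{s:end}

For smooth increasing concave kinetics and unrestricted dilution, the best long-run use of controlled allocation is to grow, produce and flush in turn. The optimal cycles come from a problem in three variables, and a hysteresis feedback implements them up to an error of order $1/\dmax$. When feed is free, the gain over the best steady state is always positive, can exceed $16\%$, and never exceeds $25\%$. The same cycles govern the algal-bacterial consortium in the limit of fast algae and fast dilution. We have not proved that the optimal triple is unique. The exact optimum for slow algae, or under a tight bound on dilution, also remains to be found.

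\end{document}
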